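# Memoryless Resilience in Stochastic Systems: How Much Is It Worth to Count Disturbances?

Claude

*Autonomous unpublished manuscript*

## Abstract

The worst-case transient breaking point of a strategy is the least number of disturbances that pushes its winning probability down to a given threshold. Grover et al. showed that optimally resilient strategies in stochastic games may have to count disturbances. We ask how much resilience this counter can add.

For finite turn-based games with rational probabilities and a safety, reachability or parity objective, it adds at most a polynomial factor. For every threshold, some pure memoryless strategy attains the optimal breaking point up to a factor $O(n^6\log 2g)$, where $n$ counts states and state–action pairs and $g$ is a common denominator of the probabilities. The threshold is met exactly, and the factor does not depend on it. If the winning probability may drop by $\delta$, the factor improves to $O(m\log(1/\delta))$, where $m$ counts the controller's choice states. We also show that a factor linear in $n$ can be necessary, and that neither logarithm can be removed.

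## 1 Introduction and Motivation

A controller that must survive faults is much easier to deploy if it need not keep track of them. A memoryless controller is a lookup table. It requires no fault detector, and it has no internal state that a restart could erase. It is therefore natural to ask how much resilience such a controller gives up.

**Resilience and Memory.** In safety and parity games without randomness, it gives up nothing [2, 3]. Grover et al. [1] introduced breaking points for stochastic games and found a different situation. A counter of disturbances always suffices for the optimal worst-case transient breaking point, and in one of their examples it is needed to reach breaking point 2.

That example leaves the size of the loss open. Breaking points can be exponential in the encoding of the game, and the optimal action can change with the counter. It is conceivable that a counting strategy survives exponentially many disturbances while every memoryless strategy fails after one. We show that this cannot happen.

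**Summary of Our Contribution:**

- With rational probabilities, pure memoryless strategies are optimally resilient up to a factor polynomial in the encoding of the game, with no loss in probability (Theorem 2). The strategy may depend on the threshold.
- If a loss $\delta\le 1/2$ in probability is allowed, a smaller factor suffices. The strategy can then be computed by solving $O(\log(1/\delta))$ ordinary stochastic games (Theorem 1).
- We prove the lower bounds in Table 1, all for reachability (Theorems 3 and 4).

| Guarantee | Factor that suffices | Factor that can be necessary |
|---|---|---|
| Exact, denominator $g$ | $O(n^6\log 2g)$ | $\Omega(n)$ with $g=3$; $\Omega(\log g)$ with $n=O(\log\log g)$ |
| Exact, arbitrary probabilities | $2^n$ | $2^{\Omega(n)}$ |
| Loss $\delta$ in probability | $O(m\log(1/\delta))$ | $\Omega(\log(1/\delta))$ with $m=1$ |

*Table 1: The factor in resilience lost by pure memoryless strategies.*

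**Related Work.** The closest results are those of [1–3] described above. Mannor, Mebel and Xu [4] handle a bounded number of parameter deviations in Markov decision processes (MDPs) by adding a counter to the state. Farhi [5] evaluates policies that ignore such a budget, in a model with unavailable actions.

For finite horizons, Chatterjee and Ibsen-Jensen [6] prove memory lower bounds for near-optimal play, and Ashkenazi-Golan et al. [7] study stationary strategies on sufficiently long horizons. Both compare strategies at the same horizon, whereas we bound how far the budget must be scaled. We know of no earlier polynomial bound of this kind.

Our proofs adapt several known ideas. Replacing a deadline by a few random phases is familiar from option pricing [8], and our error estimate for it is of Crandall–Liggett type [9]. Lemma 3 is a form of policy switching [10]. Geometric convergence of piecewise affine iterations is known [11], and Lemma 5 supplies the constants we need. Theorem 4 uses an iterated tent map, as in depth separations for neural networks [12].

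## 2 Preliminaries

Vectors are compared coordinatewise, and scalars are added to every coordinate. We write $\|\cdot\|$ for the maximum norm and $x^+=\max(x,0)$.

### 2.1 Stochastic Games with Disturbances

**Definition 1.** An *arena* has a set $N$ of $n$ nodes, each with a priority in $\mathbb N$. A node is one of the following:

- a *Player 1* or *Player 2 node*, whose owner chooses a successor;
- a *random node*, with a distribution over successors;
- a *disturbance node* $d$, with one successor $\operatorname{succ}(d)$;
- a *terminal* $t$, with a payoff $z(t)\in[0,1]$.

An infinite play pays 1 if the largest priority seen infinitely often is even, and 0 otherwise. Player 1 maximizes the expected payoff.

A *stochastic game with disturbances* (SGD) [1] is a finite turn-based stochastic game in which the adversary may override an action of Player 1 by a disturbance action. Following the gadget of [1], we view it as an arena without terminals. After Player 1 selects action $a$ in state $s$, a Player 2 node $(s,a)$ offers a choice. The play moves either to the random node of $a$, or through a disturbance node to the random node of a disturbance action.

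Auxiliary nodes have priority 0, and $n$ is linear in the number of states and state–action pairs. Reaching a sink $G$ and avoiding a sink $B$ are both parity objectives.

We call pure memoryless strategies *positional*. Throughout, the integer $m\ge1$ is any upper bound on the number of Player 1 nodes with more than one successor.

**Definition 2 ([1]).** Fix an initial state $s_0$ and a threshold $p\in[0,1)$. The *breaking point* $\mathcal B_p(\pi)$ is the least $j$ such that some adversary, using at most $j$ disturbances almost surely, holds the winning probability of $\pi$ to at most $p$. If there is no such $j$, it is $\infty$.

This is the worst-case transient breaking point of [1], with its two infinite values merged. Let $\mathcal B_p$ be its supremum over all strategies, and $\mathcal B_p^{\rm pos}$ its maximum over positional ones.

### 2.2 Rounds and Values

We use one external theorem: *in a finite turn-based stochastic parity game, each player has a positional strategy that is optimal from every node* [13, 14]. It covers terminals, which can be replaced by biased coins.

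For $x\in[0,1]^N$, the *round with continuation $x$* is the game stopped at the first disturbance node $d$, with payoff $x(\operatorname{succ}(d))$. Under positional strategies $\pi,\sigma$, its vector of expected payoffs is
$$A_{\pi\sigma}(x)=c_{\pi\sigma}+M_{\pi\sigma}x,$$
where $M_{\pi\sigma}$ is substochastic. Put
$$\Phi_\pi=\min_\sigma A_{\pi\sigma},\qquad \Phi=\max_\pi\Phi_\pi .$$
These formulas define monotone maps on $\mathbb R^N$, with $\Phi(x+t)\le\Phi(x)+t$ for $t\ge0$. For $x\in[0,1]^N$, the vector $\Phi(x)$ is the value of the round, and some $\pi$ is *optimal at $x$*, meaning $\Phi_\pi(x)=\Phi(x)$.

Define the nonincreasing sequences
$$V_k=\Phi^k(\mathbf 1),\qquad V_k^\pi=\Phi_\pi^k(\mathbf 1).$$
By backward induction, these are the values of the game that stops with payoff 1 at the $k$-th disturbance, and optimal strategies exist in that game. In an SGD the adversary can always decline that last disturbance. Hence, for $k\ge1$ and positional $\pi$,
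$$\mathcal B_p\ge k\iff V_k(s_0)>p,\qquad \mathcal B_p(\pi)\ge k\iff V_k^\pi(s_0)>p. \tag{1}$$

Our goal is therefore an inequality $V_k^\pi\ge V_{Ck}$ with $C$ small.

**Lemma 1 (Cutting).** *Turn a set $S$ of nodes into terminals with payoffs $z$, and let $\Phi(x;z)$ be the resulting round value.*

1. *If $z=\Phi(x)$ on $S$, then $\Phi(x;z)=\Phi(x)$.*
2. *If $x'\ge x-\gamma$ and $z'\ge z-\gamma$ with $\gamma\ge0$, then $\Phi(x';z')\ge\Phi(x;z)-\gamma$.*

Proofs not given in the main text are in the appendices.

## 3 Certificates for Positional Strategies

The simplest way to remove the counter is to freeze it at one value.

**Proposition 1.** *Suppose Player 1 has $L$ positional strategies. For every $k\ge1$, one of them satisfies $V_k^\pi\ge V_{Lk}$. In an SGD, $L\le2^n$.*

*Proof.* Some $\pi$ is optimal at $V_{j-1}$ for $k$ indices $1\le j_1<\dots<j_k\le Lk$. Put $j_0=0$. By induction,
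$$V_i^\pi\ge\Phi_\pi(V_{j_{i-1}})\ge\Phi_\pi(V_{j_i-1})=V_{j_i}.$$
In an SGD, a positional strategy is determined by the set of nodes $(s,a)$ it selects. ∎

To do better, we let different states freeze different values. This requires a local way of certifying a strategy.

A *trap* of $\pi$ is a bottom strongly connected component of the Markov chain of $(\pi,\sigma)$, for some positional $\sigma$, that contains no disturbance node or terminal. It is *losing* if its largest priority is odd.

**Definition 3.** A vector $y\le\mathbf 1$ is a *$\pi$-certificate over* $x\in\mathbb R^N$ if:

- **(C1)** At every player node and random node $s$, we have $y(s)\le\mathbb E[y(\text{next node})]$ under $\pi$ and every choice of Player 2. Moreover, $y(d)\le x(\operatorname{succ}(d))$ at disturbance nodes and $y(t)\le z(t)$ at terminals.
- **(C2)** $y\le0$ on every losing trap of $\pi$.

**Lemma 2.**

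1. *A vector satisfying (C1) is constant on each trap of $\pi$.*
2. *If $y$ is a $\pi$-certificate over $x$, then $y\le\Phi_\pi(x)$.*
3. *For $x\in[0,1]^N$, the vector $\Phi_\pi(x)$ is a $\pi$-certificate over $x$.*
4. *The pairs $(y,x)$ in which $y$ is a $\pi$-certificate over $x$ form a convex set. This set is closed under raising $x$, and under subtracting the same constant $t\ge0$ from $y$ and $x$.*

**Lemma 3 (Switching).** *For $1\le i\le R$, let $y_i$ be a $\pi_i$-certificate over $x$. Put $y=\max_i y_i$, let $i(s)$ be the least index attaining this maximum at $s$, and let $\pi(s)=\pi_{i(s)}(s)$. Then $y$ is a $\pi$-certificate over $x$.*

## 4 Positional Resilience with Slack

We first replace the budget by $2r$ *lives*, of which each disturbance costs one with a small probability. Each state then assumes a number $i$ of remaining lives. Assuming few lives promises a high value, so we charge a penalty $\beta2^{-i}$ and let the state maximize value minus penalty.

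A disturbance turns out to be paid for by a slight change of $\beta$. Moreover, each state's choice is monotone in $\beta$. There is therefore an interval of values of $\beta$, long enough to pay for $k$ disturbances, on which no choice of Player 1 changes. These choices form the positional strategy.

We need this argument both for values and for logarithms of differences of values, so we state it abstractly.

**Definition 4.** A *scale* consists of a nonempty set $I\subseteq N$, a closed convex set $\mathcal D\subseteq\mathbb R^I$ with greatest element $X_0$, and maps $\Psi:\mathcal D\to\mathcal D$ and $\chi:\mathbb R^I\to\mathbb R^N$ such that:

- **(S1)** $\|(\Psi X-\Psi Y)^+\|\le\|(X-Y)^+\|$ for all $X,Y\in\mathcal D$.
- **(S2)** $\chi(X)(s)$ is a strictly increasing function of $X(s)$ for $s\in I$, and is constant for $s\notin I$. Also $\chi(X_0)\le\mathbf 1$.
- **(S3)** For each $Z\in\mathcal D$ there is a positional $\pi$ such that, for all $t\ge0$, $\chi(\Psi Z-t)$ is a $\pi$-certificate over $\chi(Z-t)$.

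**Lemma 4.** *Fix a scale and integers $k,r\ge1$. Let $\Lambda>0$ satisfy $\Lambda\ge\min\{\operatorname{diam}\mathcal D,\ 4mk\|X_0-\Psi X_0\|\}$. Then some positional $\pi$ satisfies*
$$V_k^\pi\ge\chi\big(\Psi^{17mrk}X_0-3\Lambda2^{-r}\big).$$

**Theorem 1.** *In every arena and for all integers $k,r\ge1$, some positional $\pi$ satisfies*
$$V_k^\pi\ge V_{17mrk}-3\cdot2^{-r}.$$
*For an SGD with rational probabilities, $\pi$ can be computed in time polynomial in the input size, $r$ and $\log k$, using $2r$ calls to an exact solver for stochastic games with the same type of objective.*

## 5 Exact Positional Resilience

Taking $r$ large in Theorem 1 does not give a polynomial bound without slack. The margin by which $V_k(s_0)$ exceeds $p$ can be as small as $2^{-k}$, and $k$ can be exponential.

In this section all transition probabilities are multiples of $1/g$. Put
$$\mu=(2g)^{-n},\qquad \kappa=(\mu/2)^{n+1},\qquad \theta=\mu^n\kappa/4.$$

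### 5.1 Games Close to Their Limit

Suppose that all terminal payoffs are multiples of $1/h$, for an integer $h\ge1$, and put $\eta=\kappa/h$. Let $q=\lim_kV_k$, and let $u$ be the indicator vector of $\{s:q(s)<1\}$. Near $q$, the excess over $q$ evolves by a homogeneous map.

**Lemma 5.** *We have $q+\eta u\le\mathbf 1$. There is a map $F$ on $\mathbb R_{\ge0}^N$, each coordinate of which is a maximum of minima of linear forms with coefficients in $\{0\}\cup[\mu,1]$, such that:*

1. *For $0\le e\le\eta u$, we have $\Phi(q+e)=q+F(e)$, and every strategy optimal at $q+e$ is optimal at $q$.*
2. *$F(u)\le u$ and $F^n(u)\le(1-\mu^n)u$.*

Applying Lemma 4 to the logarithm of the excess makes the error relative. By item 2, it is then absorbed by additional rounds.

**Lemma 6.** *Suppose $\|V_a-V_{a+n}\|<\mu^n\eta$ and $3\cdot2^{-r}\le\theta$. For every $k\ge1$, some positional $\pi$ satisfies $V_k^\pi\ge V_{a+19nrk}$.*

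### 5.2 General Games

In general, some values are still falling while others are nearly constant. We find nested windows of budgets that separate these two kinds of node by a large gap. On the falling nodes, the fall pays for the error in Theorem 1. The remaining nodes form a game close to its own limit, where Lemma 6 applies.

**Theorem 2.** *Consider an $n$-node arena without terminals whose probabilities are multiples of $1/g$. There is an integer $C=O(n^6\log 2g)$ such that, for every $k\ge1$, some positional $\pi$ satisfies*
$$V_k^\pi\ge V_{Ck}.$$

**Corollary 1.** *In an SGD with such an arena, every initial state and every real threshold $p\in[0,1)$ satisfy*
$$\mathcal B_p^{\rm pos}\le\mathcal B_p\le2C\,\mathcal B_p^{\rm pos}.$$

*Proof.* If $1\le\mathcal B_p<\infty$, then (1) and Theorem 2 give $\mathcal B_p^{\rm pos}\ge\lfloor\mathcal B_p/C\rfloor$. A strategy optimal at $\mathbf 1$ also gives $\mathcal B_p^{\rm pos}\ge1$, and the claim follows. If $\mathcal B_p=\infty$, Theorem 2 gives $\mathcal B_p^{\rm pos}\ge k$ for every $k$. The case $\mathcal B_p=0$ is trivial. ∎

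**Remark 1.** Disturbance nodes in an arena may be unavoidable, so they can also count time. Place one before every move from a safe state of an ordinary stochastic game with rational probabilities. Theorem 2 then yields a positional strategy whose probability of staying safe for $k$ steps is at least the optimal probability of staying safe for $Ck$ steps.

## 6 Lower Bounds

In this section the objective is to reach $G$, and $B$ is a losing sink.

### 6.1 Dependence on the Number of States

In state $s_0$, Player 1 selects one of $t_1,\dots,t_\ell$. The only action of $t_j$ leads to $w_j$, and its disturbance leads to $v_j$. There are no other choices or disturbances.

Put $w_0=G$ and $v_0=B$. For $j\ge1$, state $w_j$ moves to each of $w_{j-1},G,B$ with probability $1/3$. State $v_j$ moves to $v_{j-1}$ with probability $1/3$, and otherwise to $s_0$. A larger index thus gives a smaller advantage, but loses less when disturbed.

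**Theorem 3.** *This SGD has $n=O(\ell)$, $g=3$, $m=1$ and no Player 2 states. It satisfies $V_\ell(s_0)\ge\frac12(1+3^{-\ell})$, so $\mathcal B_{1/2}\ge\ell$. Every memoryless strategy, even a randomized one, is held below $1/2$ by one disturbance.*

Taking $k=2$ and $\delta=3^{-\ell}/2$ shows that the factor in Theorem 1 has the optimal order for fixed $m$.

### 6.2 Dependence on the Probabilities

A *fold* has states $\mathsf{hi}_i,\mathsf{lo}_i$ for $0\le i\le\ell$, of which $\mathsf{hi}_0,\mathsf{lo}_0$ are its exits. At either state of level $i\ge1$, the owner aims at one of the two states of level $i-1$. From $\mathsf{lo}_i$ the move always succeeds. From $\mathsf{hi}_i$ it succeeds with probability $\alpha_i=2^{-2^{\ell-i}}$, and otherwise returns to $s_0$. On entering a fold, Player 2 chooses between $\mathsf{hi}_\ell$ and $\mathsf{lo}_\ell$.

From $s_0$, the play enters each of two folds with probability $1/2$.

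- In the first, Player 1 owns the $\mathsf{hi}$ states and Player 2 the $\mathsf{lo}$ states. The exits are $G$ and a state $t$. The only action of $t$ leads to $G$, and its disturbance leads to $s_0$. This is the only disturbance in the game.
- In the second, ownership is reversed. The exits are $B$ and a state $f$ that tosses a fair coin between $G$ and $B$.

**Theorem 4.** *For $\ell\ge3$, this SGD has $n=O(\ell)$ and $\log_2g=2^{\ell-1}$, and*
$$\mathcal B^{\rm pos}_{1/2}\le1,\qquad \mathcal B_{1/2}\ge2^{\ell-2}-1.$$

Consequently, no factor $n^{O(1)}(\log g)^{1-\varepsilon}$ with $\varepsilon>0$ works in Theorem 2. In terms of $n$ alone, Proposition 1 shows that the worst factor is $2^{\Theta(n)}$.

**Example 1.** Theorem 2 has no counterpart for the adversary. Let the only action of $s_0$ lead to $G$. Disturbance $d_1$ tosses a fair coin between $G$ and $B$. Disturbance $d_2$ leads to $B$ with probability $\varepsilon$, and otherwise stays in $s_0$.

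For $p=(1-\varepsilon)/2$, playing $d_2$ and then $d_1$ breaks the controller. Using only $d_1$ never does, and using only $d_2$ takes more than $1/(2\varepsilon)$ disturbances. This gap is exponential in the encoding.

## 7 Conclusions and Future Work

With rational probabilities, counting disturbances improves the worst-case transient breaking point by at most a factor polynomial in the encoding of the game. A linear dependence on the bit length of the probabilities is necessary, up to factors polynomial in $n$.

We have not determined the best exponent of $n$. Theorem 2 is an existence result, and we leave open whether its strategy can be found as efficiently as that of Theorem 1. We also do not know whether randomized memoryless strategies achieve a factor polynomial in $n$ alone.

## A Rounds and Certificates (Sections 2 and 3)

**Proof of Lemma 1.** Either player can play optimally in the cut game until $S$ is reached, and optimally in the original round afterwards. Parity objectives ignore finite prefixes, so each player secures $\Phi(x;z)$ in the original round. This proves item 1. For item 2, the payoff of each play drops by at most $\gamma$. ∎

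**Proof of Lemma 2.** Within a trap, (C1) makes the set of nodes maximizing $y$ closed under transitions. It is therefore the whole trap, which proves item 1.

For item 2, fix a positional $\sigma$. Almost surely the play reaches a disturbance node, a terminal or a trap. Until then, $y$ is a bounded submartingale. At that moment $y$ is at most the payoff of the round, by (C1), (C2) and $y\le\mathbf 1$. Hence $y\le A_{\pi\sigma}(x)$.

For item 3, (C1) follows from the Bellman equations, and Player 2 secures payoff 0 on a losing trap. Item 4 is immediate from the defining inequalities. ∎

**Proof of Lemma 3.** Let $s$ be a player node or random node, and put $i=i(s)$. Since $\pi$ and $\pi_i$ agree at $s$,
$$y(s)=y_i(s)\le\mathbb E[y_i(\text{next})]\le\mathbb E[y(\text{next})]. \tag{2}$$
The remaining conditions in (C1), and $y\le\mathbf 1$, are preserved by maxima.

On a trap of $\pi$, the vector $y$ is constant, so (2) holds with equality. Every successor $t$ of $s$ in the trap's Markov chain thus has $y_i(t)=y(t)$, which gives $i(t)\le i(s)$. By strong connectivity, $i(\cdot)$ is a constant $i$ on the trap. The trap is then a trap of $\pi_i$ on which $y=y_i$, and (C2) follows. ∎

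## B Positional Resilience with Slack (Section 4)

**Proof of Lemma 4.** Put $\varepsilon=1/(4mk)$.

*Step 1: lives.* By (S1), $\Psi$ is nonexpansive. The Banach fixed point theorem therefore defines $X_1,\dots,X_{2r}\in\mathcal D$ successively by
$$X_i=\Psi Z_i,\qquad Z_i=(1-\varepsilon)X_i+\varepsilon X_{i-1}.$$
We have
$$\|X_1-X_0\|\le(1-\varepsilon)\|X_1-X_0\|+\|\Psi X_0-X_0\|,$$
so $\|X_1-X_0\|\le\Lambda$. Similarly,
$$\|X_{i+1}-X_i\|\le(1-\varepsilon)\|X_{i+1}-X_i\|+\varepsilon\|X_i-X_{i-1}\|.$$
Consecutive distances therefore do not increase, and $\|X_i-X_0\|\le i\Lambda$.

Let $\rho_{j,i}=\|(\Psi^jX_0-X_i)^+\|$. Then $\rho_{j,0}=0$ and $\rho_{0,i}\le2^i\Lambda$. For $i,j\ge1$, (S1) gives
$$\rho_{j,i}\le(1-\varepsilon)\rho_{j-1,i}+\varepsilon\rho_{j-1,i-1}.$$
By induction, $\rho_{j,i}\le\Lambda2^i(1-\varepsilon/2)^j$. For $K=17mrk$ we have $(1-\varepsilon/2)^K\le\exp(-17r/8)\le8^{-r}$. Hence
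$$X_{2r}\ge\Psi^KX_0-\Lambda2^{-r}. \tag{3}$$

*Step 2: penalties.* For $\beta\ge2\Lambda$, put
$$Y_\beta=\max_{1\le i\le2r}\big(X_i-\beta2^{-i}\big).$$
The omitted term $i=0$ is also at most $Y_\beta$, because $X_0-\beta\le X_1-\beta/2$. Thus, for $1\le i\le2r$,
$$Z_i-(1+\varepsilon)\beta2^{-i}=(1-\varepsilon)\big(X_i-\beta2^{-i}\big)+\varepsilon\big(X_{i-1}-\beta2^{-(i-1)}\big)\le Y_\beta. \tag{4}$$

*Step 3: a stable interval.* Let $i(s,\beta)$ be the least $i\in\{1,\dots,2r\}$ maximizing $\chi(X_i-\beta2^{-i})(s)$. Outside $I$ it equals 1. On $I$ it is nondecreasing in $\beta$, since raising $\beta$ penalizes smaller indices more. Over all Player 1 nodes with a choice, it therefore changes at most $m(2r-1)$ times.

The points $2\Lambda(1+\frac1{3m})^l$, for $0\le l\le2rm$, delimit $2rm$ closed intervals. They all lie below $2\Lambda\exp(2r/3)<2\Lambda2^r$. On at least one of these intervals, $i(s,\cdot)$ is a constant $i(s)$ at every Player 1 node $s$ with a choice.

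Let $\beta_0$ be the left end of that interval, and put $\beta_j=(1+\varepsilon)^j\beta_0$. Since $(1+\varepsilon)^k\le\exp(\frac1{4m})\le1+\frac1{3m}$, the interval contains $\beta_0,\dots,\beta_k$.

*Step 4: the strategy.* Let $\pi_i$ be the strategy that (S3) provides for $Z_i$, and put $\pi(s)=\pi_{i(s)}(s)$. For $1\le j\le k$, the vector $\chi(X_i-\beta_j2^{-i})$ is a $\pi_i$-certificate over $\chi(Z_i-\beta_j2^{-i})$. By (4), it is also one over $\chi(Y_{\beta_{j-1}})$.

Lemma 3 now shows that $\chi(Y_{\beta_j})$ is a $\pi$-certificate over $\chi(Y_{\beta_{j-1}})$. By Step 3, the strategy is the same $\pi$ for every $j$. Starting from $V_0^\pi=\mathbf 1\ge\chi(Y_{\beta_0})$, Lemma 2 gives $V_k^\pi\ge\chi(Y_{\beta_k})$ by induction. Finally, $Y_{\beta_k}\ge X_{2r}-2\Lambda2^{-r}$, and (3) completes the proof. ∎

**Proof of Theorem 1.** Take $I=N$, $\mathcal D=[0,1]^N$, $\Psi=\Phi$, and let $\chi$ be the identity. By Lemma 2, a strategy optimal at $Z$ satisfies (S3). Apply Lemma 4 with $\Lambda=1$.

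To compute $X_i$, replace each disturbance node $d$ by a random node. It stops with probability $\varepsilon$ and payoff $X_{i-1}(\operatorname{succ}(d))$, and otherwise continues to $\operatorname{succ}(d)$. By Lemma 1, the value of this ordinary game solves the equation defining $X_i$, so it equals $X_i$.

Let $\pi_i$ be an optimal positional strategy of this game. The same argument with $\pi_i$ fixed gives $X_i=\Phi_{\pi_i}(Z_i)$, so $\pi_i$ is optimal at $Z_i$.

By Cramer's rule, each of the $2r$ stages adds polynomially many bits to a common denominator. Step 3 only requires comparisons at $2rm+1$ rational points of polynomial length. ∎

## C Exact Positional Resilience (Section 5)

### C.1 Games Close to Their Limit

**Proof of Lemma 5.** We bound determinants by the product of the absolute row sums.

*Denominators.* Apply Cramer's rule to the transient nodes of the round under $(\pi,\sigma)$. It gives a positive integer $\Delta_{\pi\sigma}\le(2g)^n=1/\mu$ such that $\Delta_{\pi\sigma}M_{\pi\sigma}$ and $h\Delta_{\pi\sigma}c_{\pi\sigma}$ are integral. In particular, positive entries of $M_{\pi\sigma}$ are at least $\mu$, and each row sum is either 1 or at most $1-\mu$.

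By continuity, $\Phi(q)=q$. Any $x\in[0,1]^N$ with $x\le\Phi(x)$ satisfies $x\le V_j$ for all $j$, so $x\le q$. If $\pi$ is optimal at $q$, then $q$ is consequently the greatest element, and hence a vertex, of the polytope
$$\{x\in[0,1]^N: x\le A_{\pi\sigma}(x)\text{ for all }\sigma\}.$$
After scaling by $\Delta_{\pi\sigma}$, each constraint has integer coefficients of absolute sum at most $2/\mu$, and a right-hand side in $\frac1h\mathbb Z$. So $h\Delta q$ is integral for some positive integer $\Delta\le(2/\mu)^n$.

It follows that, for all $\pi,\sigma$, every nonzero coordinate of $\mathbf 1-q$ or of $A_{\pi\sigma}(q)-q$ has absolute value at least $\mu(\mu/2)^n/h=2\eta$. In particular, $q+\eta u\le\mathbf 1$.

*Item 1.* For a node $s$, keep the strategies $\pi$ with $\Phi_\pi(q)(s)=q(s)$. For each of them, keep the strategies $\sigma$ with $A_{\pi\sigma}(q)(s)=q(s)$. Over these, define
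$$F(e)(s)=\max_\pi\min_\sigma\,(M_{\pi\sigma}e)(s).$$
For $0\le e\le\eta u$, we have $0\le M_{\pi\sigma}e\le\eta$. The gap of $2\eta$ makes all discarded strategies irrelevant, so $\Phi(q+e)=q+F(e)$. If $\pi$ is optimal at $q+e$, then $q\ge\Phi_\pi(q)\ge q-\eta$, and the gap forces $\Phi_\pi(q)=q$.

*Item 2.* Substochasticity gives $F(u)\le\mathbf 1$. Also $q+\eta F(u)=\Phi(q+\eta u)\le\mathbf 1$, so $F(u)$ vanishes wherever $q=1$. Thus $F(u)\le u$. Moreover,
$$q+\eta F^j(u)=\Phi^j(q+\eta u)\le V_j,$$
so $F^j(u)$ decreases to 0.

Let $J_j=\{s:F^j(u)(s)=1\}$. A row takes the value 1 on $F^j(u)$ exactly when it has sum 1 and support in $J_j$. Hence $J_j$ determines $J_{j+1}$. These sets decrease and are eventually empty, so $J_n=\emptyset$.

A row with value below 1 either has sum at most $1-\mu$, or has weight at least $\mu$ outside $J_j$. By induction, $F^j(u)\le1-\mu^j$ outside $J_j$. Take $j=n$. ∎

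**Proof of Lemma 6.** Put $t=\|V_a-q\|$ and $t'=\min(t,\eta)$. Then $V_a\le q+t'u+(t-t')$, so Lemma 5 gives
$$V_{a+n}\le q+t'F^n(u)+(t-t')\le q+t-\mu^nt'.$$
Thus $\mu^nt'\le\|V_a-V_{a+n}\|<\mu^n\eta$, which forces $t<\eta$. Hence $V_a\le q+\eta u$. Writing $e_j=\eta F^j(u)$, we obtain
$$V_{a+j}\le q+e_j,\qquad e_{j+n}\le(1-\mu^n)e_j. \tag{5}$$

The support of $F(e)$ depends only on the support of $e$. The supports of the $e_j$ decrease, so they equal one set $I$ for all $j\ge n$. If $I$ is empty, a strategy optimal at $q$ gives $V_k^\pi\ge q=V_{a+n}$, and we are done.

Otherwise, take logarithms on $I$, extend $\exp X$ by zero outside $I$, and put
$$X_0=\ln e_n,\qquad \mathcal D=\{X\le X_0\},\qquad \Psi X=\ln F(\exp X),\qquad \chi(X)=q+\exp X.$$
The map $\Psi$ preserves $\mathcal D$ because $F(e_n)\le e_n$. Condition (S1) holds because $F$ is monotone and positively homogeneous, and (S2) is clear.

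For (S3), put $e=\exp Z$ and let $\pi$ be optimal at $q+e$. By Lemmas 2 and 5, $q+F(e)$ is a $\pi$-certificate over $q+e$, and $q$ is one over $q$. For any $\tau\ge0$, combining these with weights $\exp(-\tau)$ and $1-\exp(-\tau)$ shows that $\chi(\Psi Z-\tau)$ is a $\pi$-certificate over $\chi(Z-\tau)$.

On $I$ we have $\eta\mu^{n+1}\le e_{n+1}\le e_n\le\eta$. Therefore
$$n\|X_0-\Psi X_0\|\le n(n+1)\ln(1/\mu)\le2^{n+1}/\mu\le1/\kappa.$$
Apply Lemma 4 with $m=n$ and $\Lambda=4k/\kappa$. Its error is $3\Lambda2^{-r}\le k\mu^n$, so by (5),
$$V_k^\pi\ge q+\exp(-k\mu^n)\,e_{n+17nrk}\ge q+e_{n+17nrk+nk}\ge V_{a+19nrk}.$$
∎

### C.2 General Games

**Proof of Theorem 2.** Let $r$ be the least integer with $3\cdot2^{-r}\le\theta^{n+2}$. Then $r=O(n^3\log2g)$. Put
$$D=19nrk,\qquad C=19n(n+2)^2r.$$

*Step 1: separating the nodes.* For $0\le i\le n+1$, define
$$a_i=(i+1)D,\qquad b_i=(n+2)(n+2-i)D,\qquad \gamma_i=\theta^{n+2-i},$$
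$$Q_i=\{s:V_{a_i}(s)-V_{b_i}(s)\le\gamma_i\}.$$
As $i$ grows, the windows $[a_i,b_i]$ shrink and the tolerances grow. The $n+2$ sets $Q_i$ therefore increase, and $Q_i=Q_{i+1}=:Q$ for some $i\le n$.

Write $a,b,\gamma$ for the parameters with index $i$, and $a',b',\Gamma$ for those with index $i+1$. Then
$$a'=a+D,\qquad a'+b'\le b\le Ck,\qquad 3\cdot 2^{-r}\le\gamma=\theta\Gamma,$$
and
$$V_a-V_b\le\gamma\ \text{ on }Q,\qquad V_{a'}-V_{b'}>\Gamma\ \text{ outside }Q. \tag{6}$$

Outside $Q$, let $z$ be $V_{b'}$ rounded up to a multiple of $\Gamma/2$. Since $2\gamma\le\Gamma/2$,
$$V_{b'}\le z<V_{a'}-2\gamma\quad\text{outside }Q. \tag{7}$$

*Step 2: the nodes in $Q$.* Turn the nodes outside $Q$ into terminals with payoffs $z$. Denote the values of this arena by $W_j$ and $W_j^\pi$. Lemma 1 and (7) give, by induction on $j$,
$$V_{b'+j}\le W_j\le V_j\qquad(0\le j\le a').$$
As $a+n\le a'$, it follows from (6) that $W_a-W_{a+n}\le V_a-V_b\le\gamma$ on $Q$. Outside $Q$, both $W_a$ and $W_{a+n}$ equal $z$.

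The terminal payoffs are multiples of $1/h$ for the integer $h=2/\Gamma$. For this $h$ we have $\mu^n\eta=2\gamma$, so Lemma 6 applies. It gives a positional $\pi_1$ with
$$W_k^{\pi_1}\ge W_{a'}\ge V_{b'+a'}\ge V_b. \tag{8}$$

*Step 3: the nodes outside $Q$.* Return to the original arena, and turn the nodes of $Q$ into terminals with payoffs $V_b$. Denote the values by $U_j$ and $U_j^\pi$.

By (6), these payoffs are at least $V_{a+j}-\gamma$ for all $j\ge0$. Lemma 1 therefore gives $U_j\ge V_{a+j}-\gamma$ by induction. Theorem 1, with $m=n$, provides a positional $\pi_0$ with
$$U_k^{\pi_0}\ge U_D-\gamma\ge V_{a'}-2\gamma. \tag{9}$$

*Step 4: combining the strategies.* Let $\pi$ follow $\pi_1$ on $Q$ and $\pi_0$ elsewhere. Put $y_j=\max(W_j^{\pi_1},U_j^{\pi_0})$, so that $y_0=\mathbf 1$. For $1\le j\le k$, inequalities (7)–(9) give
$$y_j=W_j^{\pi_1}\ \text{ on }Q,\qquad y_j=U_j^{\pi_0}>z=W_j^{\pi_1}\ \text{ outside }Q.$$

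We claim that $y_j$ is a $\pi$-certificate over $y_{j-1}$ in the original arena. Each node inherits (C1) from the arena in which it is not a terminal. A trap lying entirely inside or entirely outside $Q$ inherits (C2) in the same way.

Any other trap has a transition from some $s\in Q$ to a node outside $Q$. At that node $s$,
$$y_j(s)=W_j^{\pi_1}(s)\le\mathbb E[W_j^{\pi_1}(\text{next})]<\mathbb E[y_j(\text{next})].$$
This contradicts the constancy of $y_j$ on traps. No such trap exists, and the claim follows.

By Lemma 2 and induction, $V_k^\pi\ge y_k$. By (8), $y_k\ge V_b\ge V_{Ck}$. ∎

## D Lower Bounds (Section 6)

**Proof of Theorem 3.** Put $\varepsilon_j=3^{-j}$. From $w_j$, the play reaches $G$ with probability $c_j=(1+\varepsilon_j)/2$. From $v_j$, it returns to $s_0$ with probability $1-\varepsilon_j$, and otherwise reaches $B$.

Hence $V_1(s_0)\ge c_1$. For $2\le j\le\ell$, choosing $t_j$ gives
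$$V_j(s_0)\ge\min\{c_j,\ (1-\varepsilon_j)V_{j-1}(s_0)\}.$$
Since $\varepsilon_j\le1/3$, we have $(1-\varepsilon_j)(1+3\varepsilon_j)\ge1+\varepsilon_j$. Induction gives $V_j(s_0)\ge c_j$.

Now let a memoryless strategy choose $t_j$ with probability $\lambda_j$, and put $\bar\varepsilon=\sum_j\lambda_j\varepsilon_j>0$. If the adversary disturbs at the first opportunity and never again, the winning probability is $(1-\bar\varepsilon)(1+\bar\varepsilon)/2<1/2$. ∎

**Proof of Theorem 4.** Put $\alpha=\prod_i\alpha_i$. Every pass through a fold reaches an exit with probability at least $\alpha$.

*Positional strategies.* Fix a positional strategy of Player 1. At each level of each fold, let Player 2 aim at the state at which Player 1 does not aim. The two routes from the top of the fold are then disjoint, cover all its states, and end at different exits. Their success probabilities multiply to $\alpha$.

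Indexing these probabilities by exits, we have $\omega_G\omega_t=\omega_B\omega_f$. Put
$$\varepsilon=\omega_G/\omega_f=\omega_B/\omega_t>0.$$
The adversary first selects the routes to $t$ and $B$. The play then reaches $t$ with probability $1/(1+\varepsilon)$. There the adversary disturbs, and afterwards selects the routes to $G$ and $f$. The winning probability is
$$\frac1{1+\varepsilon}\cdot\frac{\varepsilon+1/2}{1+\varepsilon}<\frac12.$$

*Counting strategies.* Give the exits of a fold positive weights $H_0,L_0$ with $|\log_2(H_0/L_0)|\le2^\ell$, and give weight 0 to a return to $s_0$. Let the owner of the $\mathsf{hi}$ states maximize the expected weight, and the other player minimize it. The values at level $i$ are
$$H_i=\alpha_i\max(H_{i-1},L_{i-1}),\qquad L_i=\min(H_{i-1},L_{i-1}).$$
Thus $H_\ell L_\ell=\alpha H_0L_0$. The numbers $\xi_i=\log_2(H_i/L_i)$ satisfy $\xi_i=|\xi_{i-1}|-2^{\ell-i}$, so $|\xi_i|\le2^{\ell-i}$ by induction. In particular $|\xi_\ell|\le1$, and
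$$\sqrt{\alpha H_0L_0/2}\ \le\ H_\ell,\,L_\ell\ \le\ \sqrt{2\alpha H_0L_0}. \tag{10}$$

We show by induction that $V_j(s_0)\ge\frac12+2^{-4j-1}$ whenever $4j+1\le2^\ell$. The case $j=0$ is clear. For $j\ge1$, put $y=2^{-4j-1}\le1/32$, and measure the $V_j$-values of the exits relative to $\frac12+y$.

In the first fold, $G$ gains $\frac12-y$, and $t$ gains at least $15y$ by the induction hypothesis. In the second, $B$ loses $\frac12+y$ and $f$ loses $y$. All four weights lie in $[y,1]$ and $1/y\le2^{2^\ell}$, so (10) applies to both folds.

Player 1 can therefore secure an expected gain of at least $\sqrt{15\alpha y(\frac12-y)/2}$ on a pass through the first fold. She can limit the expected loss on a pass through the second to $\sqrt{2\alpha y(\frac12+y)}$. For $y\le1/32$, the gain is the larger of the two.

Every pass from $s_0$ thus has nonnegative expected gain, and an exit is reached almost surely. Hence $V_j(s_0)\ge\frac12+y$. Taking $j=2^{\ell-2}-1$ and applying (1) completes the proof. ∎
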